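\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Vlin}{V_{\rm lin}}
\newcommand{\Veff}{V_{\rm eff}}
\newcommand{\Veven}{V_{\rm even}}
\newcommand{\Vpool}{V_{\rm pool}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Improving on the Best Linear Test for Paired-Multinomial Data with Unequal Sequencing Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paired microbiome samples are rarely sequenced to the same depth. The paired-multinomial model for such data specifies only the mean and covariance of the latent compositions, so one would expect that optimally weighted proportions cannot be improved without knowledge of the higher moments. This paper shows that they can. Suppose that the latent law does not depend on depth, that the latent and sampling covariance matrices are nonsingular, and that the depths satisfy a rank condition. Then a single unbiased estimator of degree at most three has smaller mean squared error than the best linear unbiased estimator of the mean difference, under \emph{every} latent law with the given two moments. The only exceptions are the moments of two independent Dirichlet vectors. The largest possible gain is also determined. If the depths vary by a factor of at most $R$, the variance can be reduced by a factor of at most $(1+R)^2/(4R)$; for uncorrelated samples, $R$ is replaced by $\sqrt R$. Both constants are sharp. With three or more taxa, there are moments for which the first is approached under all compatible laws at once. For bounded depths and a fixed number of taxa, a chi-square test realizes the gains asymptotically at any latent law that gives mass to strictly positive compositions, and it can be applied node by node on a taxonomic tree.
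\end{abstract}

\section{Introduction}

A sequencing experiment observes the composition of a microbial community only through a finite number of reads. This number, the depth, differs between subjects and between repeated samples of one subject. When the reads are analyzed on a taxonomic tree, the relevant depth at a node is the number of reads that reach it. That number can be small and highly variable even if all libraries have the same size. Any comparison of mean compositions must therefore combine deep and shallow samples.

The usual procedures are linear in the counts. \cite{LaRosa} compare pooled proportions under the Dirichlet multinomial (DM) model. \cite{ShiLi} introduced the paired multinomial (PairMN) model, which replaces the Dirichlet law by an arbitrary law with a given mean and covariance and allows the two samples of a subject to be correlated. Their test also uses pooled proportions. Pooling can be improved by inverse-variance weighting \citep{Kleinman,LiangZeger}, which gives the best linear unbiased estimator. For one sample of binomial counts, \cite{Cummings} take this estimator as the benchmark. They prove that a private version of it is optimal up to logarithmic factors, under conditions on concentration and Fisher information.

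Nonlinear procedures have been studied as well. Quadratic estimating functions can improve on linear ones for particular values of the higher moments \citep{Crowder}, and unrestricted likelihood methods are available for exchangeable binary data with varying cluster sizes \citep{Stefanescu}. \cite{Greenshtein} study the nonparametric maximum likelihood estimator of the mean of a mixing law, and show that it reduces to the sample mean when all observations come from one exponential family. \cite{LeeKennedy} use unbiased estimators of polynomials to obtain minimax rates for a smooth binomial mixing density with unequal numbers of trials. These results do not answer the question that the PairMN model raises. If only two moments are specified, is the best linear procedure optimal at least against the worst law having those moments? In the ordinary linear model the answer is yes, because every covariance matrix belongs to a Gaussian law.

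In this paper the answer for the PairMN model is shown to be no. Under nonsingularity assumptions and a rank condition on the depths, the best linear estimator is minimax among unbiased estimators, over the laws with the given moments, if and only if the two samples are uncorrelated and each has a Dirichlet covariance. Thus either of the features that distinguish PairMN from DM allows a uniform improvement. The improvement comes from a correction term whose total covariance with the linear estimator is the same nonzero number whatever the higher moments are. The sharp bound on the gain is then found in terms of the ratio $R$ of the largest to the smallest depth. It grows like $R/4$ for paired samples and like $\sqrt R/4$ for uncorrelated samples. The exceptional role of the Dirichlet law is related to the characterization of conjugate priors by linear posterior means \citep{Diaconis} and to its vector Poisson version \citep{Dytso}. Those results constrain a whole distribution, whereas the argument here needs an obstruction that is already visible in the first two moments.

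Section \ref{sec:model} describes the model and the linear and polynomial estimators. Section \ref{sec:test} gives the corresponding tests. Section \ref{sec:main} contains the two main results. Section \ref{sec:tree} treats counts on a taxonomic tree, and Section \ref{sec:example} gives an example in which the variances are computed exactly. Limitations are discussed in Section \ref{sec:discuss}, and the proofs are in the Appendix.

\section{Paired Multinomial Data with Unequal Depths}\label{sec:model}

\subsection{The PairMN model and the associated linear estimators}

Consider $d\ge2$ taxa and put $r=d-1$. Unless stated otherwise, compositions and counts are represented by their first $r$ coordinates. Subject $i$ has a latent pair of compositions $P_i=(P_{i1},P_{i2})\in\R^{2r}$ and a pair of depths $N_i=(N_{i1},N_{i2})$. The $P_i$ are independent with a common law $G$ that does not depend on the depths. Given $P_i$, the two parts of $X_i=(X_{i1},X_{i2})$ are independent and
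$$X_{it}\mid P_i\sim \mbox{Multinomial}(N_{it},P_{it}),\qquad t=1,2,\quad i=1,\dots,n.$$
The subject index is dropped for a generic subject. Let $\pi=(\pi_1,\pi_2)=\Exp P$, and let $\Sigma=\Var P$ have blocks $\Sigma_1,\Sigma_2,\Sigma_{12}$. These are the PairMN parameters. The set of laws with these moments is denoted by $\cG(\pi,\Sigma)$ and is always taken to be nonempty. The hypothesis of interest is
$$H_0:\delta=0,\qquad \delta=\pi_1-\pi_2=C\pi,\qquad C=(I_r,-I_r).$$
Define
$$D(p)=\diag(p)-pp^\top,\qquad T_t=\Exp D(P_t)=D(\pi_t)-\Sigma_t,\qquad T=\diag(T_1,T_2).$$
It is assumed throughout that the sampling covariance $T$ is positive definite, written $T\succ0$. This holds whenever $G$ \emph{charges the interior}, meaning that with positive probability all $2d$ proportions are positive.

The \emph{design} is a finite set $\cN$ of depth pairs, together with the fractions $w_N>0$ of subjects having each pair $N\in\cN$. In asymptotic statements these are limiting fractions. Zero depths are allowed, provided that the mean depths $\bar N_t=\sum_N w_NN_t$ are positive. Put $\bN=\diag(N_1I_r,N_2I_r)$ and
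$$s_N=(\bN\Sigma+T)^{-1}X,\qquad W_N=(\bN\Sigma+T)^{-1}\bN,\qquad \bar W=\sum_Nw_NW_N.$$
For positive depths, $W_N=(\Sigma+\bN^{-1}T)^{-1}$ is the inverse covariance matrix of the observed proportions. If one depth is zero, it is the inverse covariance matrix of the remaining proportions, padded with zeros. The best linear unbiased estimator and its normalized variance are
\begin{equation}\label{eq:blue}
\hat\delta_{\rm lin}=C\bar W^{-1}\frac1n\sum_{i=1}^ns_{N_i}(X_i),\qquad \Vlin=n\Var\hat\delta_{\rm lin}=C\bar W^{-1}C^\top .
\end{equation}
The weights depend on $(\pi,\Sigma)$, but with any fixed choice of them the estimator is unbiased under every $G$. The difference of the pooled proportions $\sum_iX_{it}/\sum_iN_{it}$, used by \cite{ShiLi}, is also linear and unbiased. Its normalized variance therefore satisfies $\Vpool\succeq\Vlin$.

\subsection{Polynomial estimators}

Let $\cP_N$ be the space of polynomials in $p=(p_1,p_2)$ of degree at most $N_t$ in $p_t$, $t=1,2$. Write $(x)_j=x(x-1)\cdots(x-j+1)$. For a monomial $p^\beta\in\cP_N$, the statistic
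$$Y_\beta=\prod_{t=1}^2\frac{\prod_{j=1}^r(X_{tj})_{\beta_{tj}}}{(N_t)_{|\beta_t|}}$$
satisfies $\Exp(Y_\beta\mid P)=P^\beta$. Extending $p^\beta\mapsto Y_\beta$ linearly gives a map $U_N$ with $\Exp(U_Nq\mid P)=q(P)$. By counting dimensions, $U_N$ is a bijection from $\cP_N$ onto the space of all functions of the counts at depth $N$.

If $a\in\R^r$ and the polynomials $g_N\in\cP_N$ satisfy
\begin{equation}\label{eq:unbiased}
\sum_Nw_Ng_N(p)=a^\top(p_1-p_2)\quad\mbox{for all }p,
\end{equation}
then $n^{-1}\sum_i(U_{N_i}g_{N_i})(X_i)$ is unbiased for $a^\top\delta$ under every $G$. With unequal depths the $g_N$ need not be linear, because their nonlinear parts can cancel between depths. For $k\ge1$, define the symmetric matrix $V_k=V_k(G)$ by
\begin{equation}\label{eq:Vk}
a^\top V_ka=\min\Big\{\sum_Nw_N\Var_G(U_Ng_N):\ \eqref{eq:unbiased}\mbox{ holds},\ \deg g_N\le k\Big\},
\end{equation}
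where $\deg$ is the total degree. Writing $\Veff=V_\infty$,
$$\Vlin=V_1\succeq V_2\succeq\dots\succeq\Veff .$$

The next lemma shows when a nonlinear term is correlated with the linear estimator.

\begin{lemma}\label{lem:cov}
For a polynomial $q$, let $\partial q=\big(D(p_1)\nabla_1q,\,D(p_2)\nabla_2q\big)\in\R^{2r}$, where $\nabla_t$ is the gradient in $p_t$, and define
\begin{equation}\label{eq:e}
h(q)=T^{-1}\Exp\,\partial q(P),\qquad e(q)=\Exp\big[(P-\pi)q(P)\big]-\Sigma h(q).
\end{equation}
Then, for $q\in\cP_N$,
$$\Cov(X,U_Nq\mid P)=\partial q(P),\qquad \Cov(s_N,U_Nq)=h(q)+W_Ne(q).$$
\end{lemma}

The term $h(q)$ does not depend on $N$ and cancels between depths. Any improvement must come from $e(q)$.

\section{Statistical Test Based on Factorial Moments}\label{sec:test}

The variance $V_k$ is attained asymptotically by generalized least squares on the factorial moments. This is the standard construction for moment restrictions \citep{Chamberlain}. It is included to connect the later variance comparisons with power.

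Let $Y_N$ be the vector of the $Y_\beta$ with $p^\beta\in\cP_N$ and $1\le|\beta|\le k$. Let $\mu$ collect the moments $\Exp P^\beta$ that occur for some $N\in\cN$. Then $\Exp Y_N=S_N\mu$ and $\delta=C_k\mu$ for known matrices $S_N$ and $C_k$. The entries of $\Omega_N=\Var Y_N$ are known polynomials in the moments $\Exp P^\gamma$ with $p^\gamma\in\cP_N$ and $|\gamma|\le2k$. Estimate each such moment by the average of $Y_\gamma$ over all subjects for whom it is defined, and call the resulting matrix $\widehat\Omega_N$. Define
$$\widehat\cI=\frac1n\sum_{i=1}^nS_{N_i}^\top\widehat\Omega_{N_i}^{-1}S_{N_i},\qquad
\hat\delta_k=C_k\widehat\cI^{-1}\frac1n\sum_{i=1}^nS_{N_i}^\top\widehat\Omega_{N_i}^{-1}Y_{N_i}(X_i),$$
and
\begin{equation}\label{eq:Q}
Q_k=n\,\hat\delta_k^\top\big(C_k\widehat\cI^{-1}C_k^\top\big)^{-1}\hat\delta_k .
\end{equation}
Subjects with no reads contribute zero to the sums, and $Q_k$ is set to zero if some $\widehat\Omega_N$ is not positive definite. The test rejects when $Q_k$ exceeds the upper $\alpha$ quantile of $\chi^2_{d-1}$. The best linear test is $Q_1$.

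\begin{theorem}\label{th:test}
Fix $d$, the design and $1\le k\le\infty$, and let $G$ charge the interior.
\begin{enumerate}
\item[(a)] If the latent laws $G_n$ converge weakly to $G$ and $\sqrt n\,\delta(G_n)\to\eta$, then $Q_k$ converges in distribution to a $\chi^2_{d-1}$ variable with noncentrality $\eta^\top V_k(G)^{-1}\eta$. In particular, the test has asymptotic level $\alpha$.
\item[(b)] If the support of $G$ has nonempty interior, then $\Veff(G)$ is the information bound for $\delta$. Every estimator that is unbiased under all latent laws has variance at least $\Veff(G)/n$ at $G$. If also $\delta(G)=0$, then for each $b>0$ no test of asymptotic level $\alpha$ has larger minimum limiting power than $Q_\infty$ over the alternatives in (a) with $\eta^\top\Veff^{-1}\eta=b$.
\end{enumerate}
\end{theorem}

\section{Comparison with the Best Linear Test}\label{sec:main}

\subsection{An improvement under every law with the given moments}

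Some variation in the depths is needed. Let $\cN_3$ be the set of pairs in $\cN$ with both depths at least 3. The design is called \emph{separating} for $(\pi,\Sigma)$ if
\begin{equation}\label{eq:sep}
C\bar W^{-1}W_Nx\ \mbox{ is the same for all }N\in\cN_3\quad\Longrightarrow\quad x=0 .
\end{equation}
This is a rank condition on explicit matrices, and three depth pairs can be enough.

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item[(a)] Suppose that $\cN_3$ contains pairs $(m,l)$, $(m',l)$, $(m,l')$ with $m\ne m'$ and $l\neq l'$, or that no nonzero polynomial of degree at most $d-1$ in each of two variables vanishes on $\cN_3$. Then, for each $(\pi,\Sigma)$, the design is separating for Lebesgue almost every choice of the fractions $w_N$.
\item[(b)] Suppose that $(\pi,\Sigma)$ and the design are both invariant under exchanging the two samples, and that $\cN_3$ contains $(m,m)$ and $(m',m)$ with $m\ne m'$. Then the design is separating.
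\end{enumerate}
\end{lemma}

The parameters are said to be of \emph{DM type} if
\begin{equation}\label{eq:DM}
\Sigma_{12}=0\quad\mbox{and}\quad\Sigma_t=\sigma_tD(\pi_t)\ \mbox{ for some scalars }\sigma_1,\sigma_2 .
\end{equation}
When $\Sigma\succ0$ and $T\succ0$, these are exactly the moments of two independent Dirichlet vectors.

\begin{theorem}\label{th:uniform}
Assume that $\Sigma\succ0$ and $T\succ0$. Let $k=3$ if $d=2$ and both mean compositions are $(1/2,1/2)$, and let $k=2$ otherwise.
\begin{enumerate}
\item[(a)] If the parameters are of DM type, then for every design $\Veff=\Vlin$ at the product of Dirichlet laws in $\cG(\pi,\Sigma)$. At that law, no estimator that is unbiased under all latent laws improves on $\hat\delta_{\rm lin}$.
\item[(b)] Suppose that the parameters are not of DM type and that the design is separating. Then there are a constant $c>0$ and an estimator $\tilde\delta$, of degree at most $k$ in the counts and unbiased under all latent laws, such that
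\begin{equation}\label{eq:dom}
n\,\Exp_G\|\tilde\delta-\delta\|^2\le\tr\Vlin-c\qquad\mbox{for every }G\in\cG(\pi,\Sigma).
\end{equation}
The estimator is constructed from $(\pi,\Sigma)$ and the design alone, and $c$ does not depend on $n$. In particular, $\tr V_k(G)\le\tr\Vlin-c$ throughout $\cG(\pi,\Sigma)$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:dom} holds in finite samples, and $\tilde\delta$ uses no more knowledge than $\hat\delta_{\rm lin}$ does. The test $Q_k$ does not require $(\pi,\Sigma)$ to be known. In case (b) with $\pi_1=\pi_2$, Theorem \ref{th:test} applies at every law in $\cG(\pi,\Sigma)$ that charges the interior. The local power of $Q_k$ is then at least that of $Q_1$ for all $\eta$, and is strictly larger for all $\eta$ outside a proper subspace.

\begin{remark}\label{rem:balanced}
Condition \eqref{eq:sep} cannot be replaced by the requirement that depths merely differ between subjects. Let $\theta_t=(\log(p_{tj}/p_{td}))_{j\le r}$ and consider a density proportional to
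\begin{equation}\label{eq:tilt}
\varphi(\theta_1+\theta_2)\prod_{t=1}^2\prod_{j=1}^dp_{tj}^{\nu_j-1},
\end{equation}
where $\nu_j>0$ and $\varphi$ is positive, bounded and continuous. For such a law, $\Veff=\Vlin$ whenever $N_{i1}=N_{i2}$ for all $i$, as shown in the Appendix. Yet the two samples can be correlated. For $d=2$ and $\varphi$ concentrated near zero, their correlation is close to $-1$.
\end{remark}

\subsection{Sharp bounds on the improvement}

If the available reads were spread evenly over the subjects, the normalized variance of the difference of average proportions would be
$$\Veven=C\Sigma C^\top+T_1/\bar N_1+T_2/\bar N_2 .$$
Theorem \ref{th:sharp} shows that this is a lower bound for $\Veff$. If the population consists of finitely many community types, polynomial estimators nearly reach it although the reads are spread unevenly.

\begin{lemma}\label{lem:types}
Let $F$ be a finite set of compositions and let $R>1$. There are constants $k$ and $c$, depending only on $F$ and $R$, with the following property. If $P_1$ and $P_2$ take values in $F$, and all depths lie in $[L,RL]$ with $L\ge k$, then $V_k\preceq\Veven+cL^{-2}I_r$.
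\end{lemma}

The estimator in the proof weights subjects equally when estimating the frequencies of the types, and weights reads equally when estimating their compositions. A linear estimator has to use one set of weights for both purposes. Define
$$K(R)=\frac{(1+R)^2}{4R}.$$

\begin{theorem}\label{th:sharp}
Let $R>1$ and $T\succ0$. Consider designs with positive depths in which, for each $t$, the largest $N_t$ is at most $R$ times the smallest.
\begin{enumerate}
\item[(a)] For every such design and every $G$,
$$\Veven\preceq\Veff\preceq\Vlin\preceq K(R)\,\Veven .$$
If $\Sigma_{12}=0$, then $K(R)$ can be replaced by $K(\sqrt R)$.
\item[(b)] For $d\ge3$ and $\epsilon>0$, there are such a design, parameters with $\pi_1=\pi_2$ and $\Sigma\succ0$, and a vector $a\ne0$ for which
$$a^\top\Vlin a\ge\big(K(R)-\epsilon\big)\,a^\top\Veff(G)a\qquad\mbox{for every }G\in\cG(\pi,\Sigma).$$
This class contains a law with full support, and a single unbiased estimator achieves the stated gain on the whole class. For $d=2$, the inequality holds for some design and some law with full support and $\pi_1=\pi_2$.
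\item[(c)] For $d\ge2$ and $\epsilon>0$, there are such a design, a law with full support under which $P_1$ and $P_2$ are independent and identically distributed, and a vector $a\ne0$ for which
$a^\top\Vlin a\ge\big(K(\sqrt R)-\epsilon\big)\,a^\top\Veff a$.
\end{enumerate}
\end{theorem}

These factors are ratios of the numbers of subjects needed for a given local power. Indeed, if $a^\top\Vlin a\ge\kappa\,a^\top\Veff a$, the Cauchy--Schwarz inequality gives $\eta^\top\Veff^{-1}\eta\ge\kappa\,\eta^\top\Vlin^{-1}\eta$ for $\eta=\Vlin a$. For a tenfold range of depths, the largest factor is about $3.0$ for paired samples and $1.4$ for uncorrelated samples.

\begin{remark}
The Kantorovich constant $K$ is the classical bound on the loss from using incorrect weights within the class of linear estimators \citep{Tukey}. In Theorem \ref{th:sharp} the linear weights are optimal, and the loss is due to linearity itself. For pooled proportions there is no finite bound for any $R>1$; see \eqref{eq:exact} below.
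\end{remark}

\section{Application to Count Data on a Taxonomic Tree}\label{sec:tree}

Order the internal nodes $v_1,\dots,v_J$ of a fixed tree so that parents precede their children. The hierarchical model of \cite{ShiLi} is used in the following form. Given the counts at all earlier nodes, the reads at $v_j$ are split among at least two categories according to a PairMN model. Its depths are the two node totals, and its latent law $G^{(j)}$ does not depend on the earlier counts. Let $Q_k^{(j)}$ be the statistic \eqref{eq:Q} at $v_j$. The design at $v_j$ is the distribution of the node totals.

\begin{theorem}\label{th:tree}
Suppose that subjects are independent and identically distributed, that library sizes are positive and bounded, and that each $G^{(j)}$ charges the interior.
\begin{enumerate}
\item[(a)] The statistics $Q_k^{(j)}$ at the nodes where $H_0$ holds converge jointly to independent chi-square variables.
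\item[(b)] If all library sizes equal a common value $L\ge4$ and each $G^{(j)}$ is invariant under exchanging the two samples, then the design at every internal node other than the root is separating.
\end{enumerate}
\end{theorem}

By (a), the $p$-values can be combined by Fisher's method or through the second smallest $p$-value, as \cite{ShiLi} do for their test. By (b), equalizing the library sizes does not make linear tests efficient. At such an exchangeable null, Theorem \ref{th:uniform}(b) applies at every non-root node whose latent covariance is nonsingular and not of DM type.

\section{An Exact Numerical Comparison}\label{sec:example}

Let $d=3$, and write compositions in full as $x=(x_1,x_2,x_3)$. Let $P_1=P_2$ equal $(\frac12,\frac12,0)$ or $(0,\frac12,\frac12)$, each with probability $\frac12$. The proof of Theorem \ref{th:sharp} shows that no other law has the same first two moments. Half of the subjects have depths $(L,M)$ and half have depths $(M,L)$, where $2\le L<M$. The target is $\Exp\{\ell(P_1)-\ell(P_2)\}$ with $\ell(x)=2(x_1-x_3)$. Put $\rho=(M-L)/(M+L)$, $A_t=N_t/\bar N_t$ and $f(x)=\ell(x)(1-2x_2)$. The quadratic polynomials
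$$g_N=\ell(p_1)-\ell(p_2)+(A_1-1)f(p_1)-(A_2-1)f(p_2)$$
define an unbiased estimator.

For a sample of the first type with depth $m$, let $S$ be the first count minus the second. The unbiased estimators of $\ell$ and $f$ are $1+S/m$ and $S/m+(S^2-m)/\{m(m-1)\}$. The second type is symmetric. Since $\Var S=m$, $\Var S^2=2m(m-1)$ and $\Cov(S,S^2)=0$, the normalized variance of the quadratic estimator is
$$\frac4{L+M}+2\rho^2\Big\{\frac1{L(L-1)}+\frac1{M(M-1)}\Big\}.$$
The normalized variances of the pooled and best linear estimators, derived in the proof of Theorem \ref{th:sharp}, are
\begin{equation}\label{eq:exact}
4s\rho^2+\frac4{L+M}\qquad\mbox{and}\qquad\frac{4\{1+s(L+M)\}}{L+M+4sLM},
\end{equation}
with $s=1$ in this example. Table \ref{tbl} evaluates these expressions. The pooled variance does not tend to zero as the depths grow in proportion, because unequal weights within a pair prevent the subject effect from cancelling. The example is deliberately extreme, but the variances of all three estimators are continuous in $G$.

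\begin{table}[h]
\centering
\caption{Values of $10^3\,n\times$ variance, the lower bound from $\Veven$, and the ratio of the best linear to the quadratic variance.}\label{tbl}
\begin{tabular}{lcccccc}
\hline
$(L,M)$ & Pooled & Best linear & Quadratic & Bound & Ratio & $K(M/L)$\\
\hline
$(100,200)$ & 457.8 & 14.99 & 13.36 & 13.33 & 1.12 & 1.125\\
$(10,100)$ & 2714 & 108.0 & 51.37 & 36.36 & 2.10 & 3.025\\
$(100,1000)$ & 2681 & 10.98 & 3.773 & 3.636 & 2.91 & 3.025\\
$(10^3,10^5)$ & 3843 & 1.010 & 0.0415 & 0.0396 & 24.3 & 25.50\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discuss}

Passing from the DM model to the PairMN model changes the form of the optimal statistic as well as its standard error. For nonsingular parameters and separating designs, the best linear estimator is minimax among unbiased estimators only when the parameters are of DM type. The gain need not be large. The proof of Theorem \ref{th:sharp}(a) gives
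$$\Vlin-\Veff\preceq\sum_{t=1}^2T_t\Big(\sum_N\frac{w_N}{N_t}-\frac1{\bar N_t}\Big).$$
Nonlinear terms can therefore matter only when read noise is appreciable relative to the variation of $P_1-P_2$ between subjects, as with strongly paired samples or nodes that receive few reads.

There are two main limitations. First, the latent law is assumed not to depend on depth. The quadratic estimators remain unbiased if only the first two moments are common to all depths, but the variance comparison also uses common higher moments. Second, the level of $Q_k$ is justified only as $n\to\infty$ with $d$ fixed and depths bounded. The number of estimated moments grows quickly with $k$, so $Q_\infty$ is mainly a benchmark, and the behavior of $Q_2$ and $Q_3$ with a few dozen subjects has not been examined here. The largest gain that is uniform over $\cG(\pi,\Sigma)$ is not determined when $d=2$ or when $\Sigma_{12}=0$.

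\newpage
\section*{Appendix - Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:cov}}

For interior $p$, the conditional law of $X$ is an exponential family with sufficient statistic $X$ and natural parameters $\theta_{tj}=\log(p_{tj}/p_{td})$. The Jacobian of $\theta_t\mapsto p_t$ is $D(p_t)$. Differentiating $\Exp(U_Nq\mid P=p)=q(p)$ in $\theta$ gives $\Cov(X,U_Nq\mid P=p)=\partial q(p)$. Both sides are polynomials in $p$, so the identity extends to the boundary. By the law of total covariance and \eqref{eq:e},
$$\Cov(X,U_Nq)=\bN\{e(q)+\Sigma h(q)\}+Th(q)=(\bN\Sigma+T)h(q)+\bN e(q).$$
Multiplying by $(\bN\Sigma+T)^{-1}$ proves the lemma.

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:test}}

Since $G$ charges the interior, every possible count vector has positive probability. The functions $1$ and $Y_\beta$ are linearly independent, so $\Omega_N\succ0$ and $\cI=\sum_Nw_NS_N^\top\Omega_N^{-1}S_N\succ0$. Up to additive constants, the competitors in \eqref{eq:Vk} are the linear unbiased estimators in the regression $\Exp Y_N=S_N\mu$. The generalized least squares theorem gives $V_k=C_k\cI^{-1}C_k^\top$.

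(a) All statistics involved are bounded, and the moment vector $\mu_n$ of $G_n$ tends to $\mu$, as do all higher moments. Hence $\widehat\Omega_N\to\Omega_N$ and $\widehat\cI\to\cI$ in probability. Since $\cN$ is finite,
\begin{equation}\label{eq:expansion}
\sqrt n\{\hat\delta_k-\delta(G_n)\}=\frac1{\sqrt n}\sum_{i=1}^nC_k\cI^{-1}S_{N_i}^\top\Omega_{N_i}^{-1}\{Y_{N_i}(X_i)-S_{N_i}\mu_n\}+o_p(1).
\end{equation}
By the Lindeberg theorem the right side converges to a centered normal law with covariance $V_k$. Slutsky's theorem gives (a).

(b) Take $k=\infty$. The distribution of the data depends on $G$ only through $\mu$. No nonzero polynomial vanishes on the support of $G$, so the monomials defining $\mu$ have a nonsingular covariance matrix. The laws $(1+f)\,dG$, where $f$ is a small centered linear combination of these monomials, therefore realize all moment vectors near $\mu$.

For each $N$, the vector $Y_N$ is an invertible affine function of the indicators of all but one of the possible count vectors. Thus $S_N\mu$ is the mean parameter of a full exponential family, and its Fisher information is $\Omega_N^{-1}$. The data form a smooth parametric model in $\mu$ with information $n\cI$. The Cram\'er--Rao inequality gives the variance bound.

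The submodel $\mu+n^{-1/2}\cI^{-1}C_k^\top\Veff^{-1}\eta$ has $\sqrt n\,\delta=\eta$ and is locally asymptotically normal with information $\Veff^{-1}$. Any limiting power function is therefore that of a test of $\eta=0$ based on one normal observation with mean $\eta$ and covariance $\Veff$ \citep[Theorem 15.1]{vdV}. In that experiment the chi-square test has constant power on $\{\eta^\top\Veff^{-1}\eta=b\}$. After standardization it is the Neyman--Pearson test against the uniform mixture over this sphere, so it is maximin. By (a), $Q_\infty$ attains its power.

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:design}}

Let $W_0,W_1,W_2$ correspond to $(m,l),(m',l),(m,l')$, where the depths may be any positive real numbers. For $j=1,2$, put $E_j=W_0^{-1}-W_j^{-1}$. This matrix is block diagonal; its $j$th block is a nonzero multiple of $T_j$ and its other block is zero. Also $W_j-W_0=W_0E_jW_j$. We claim that
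\begin{equation}\label{eq:claim}
CE_1W_1x=CE_2W_2x=0\quad\Longrightarrow\quad x=0 .
\end{equation}
Indeed, $E_jW_jx$ has at most one nonzero block, so it vanishes. Hence the $j$th block of $W_jx$ is zero and $W_jx=W_0x$. Both blocks of $W_0x$ are then zero, which proves \eqref{eq:claim}.

(a) Stack the matrices $C\bar W^{-1}(W_j-W_0)$, $j=1,2$, into a square matrix. Its determinant is a rational function of $w$. At the vertex $w_{(m,l)}=1$ we have $\bar W=W_0$, and the determinant is nonzero by \eqref{eq:claim}. It is therefore nonzero almost everywhere, which proves the first case.

In the second case, fix $(m,l)\in\cN_3$. Each entry of $\det(W_N^{-1})\,C\bar W^{-1}(W_N-W_0)x$ is a polynomial of degree at most $r$ in each of $1/N_1$ and $1/N_2$. After multiplication by $(N_1N_2)^r$, the hypothesis shows that if it vanishes on $\cN_3$, then it vanishes for all positive real $N$. The preceding argument now applies with any $m'\ne m$ and $l'\ne l$.

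(b) Take $l=m$ and $l'=m'$. The invertible matrix $\bar W^{-1}W_0$ commutes with the exchange of the two blocks. Hence $C\bar W^{-1}W_0=BC$ for an invertible $B$. Then $C\bar W^{-1}(W_j-W_0)=BCE_jW_j$, and \eqref{eq:claim} applies.

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:uniform}}

The main step is the following algebraic statement. Positivity of the functional is not assumed, and this is what later gives one correction term for all laws.

\begin{lemma}\label{lem:rigid}
Let $\pi,\Sigma,k$ be as in Theorem \ref{th:uniform}. Let $\Exp$ be any linear functional on the polynomials of degree at most $k+1$ that agrees with the laws in $\cG(\pi,\Sigma)$ up to degree two. Define $e$ by \eqref{eq:e}. If $e(q)=0$ whenever $\deg q\le k$, then \eqref{eq:DM} holds.
\end{lemma}

\noindent\emph{Proof.} Here all $d$ coordinates are used. Since $D(\pi_t)\succ0$, all entries of $\pi_t$ are positive. Let $H_t$ be the space of functions $a$ on $\{1,\dots,d\}$ with $\pi_t(a):=\sum_j\pi_{tj}a_j=0$. On $H_t$ define
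$$\ip ab=\pi_t(ab),\qquad a\circ b=ab-\ip ab,\qquad \tau_{abc}=\ip{a\circ b}c=\pi_t(abc).$$
For $a\in H_1$, put $\tilde a=(a_j-a_d)_{j\le r}$ and
$$u_a=\sum_{j=1}^da_jp_{1j},\qquad \partial_aq=\tilde a^\top D(p_1)\nabla_1q .$$
Then $\ip ab=\tilde a^\top D(\pi_1)\tilde b$ and
\begin{equation}\label{eq:deriv}
\partial_au_b=\ip ab+u_{a\circ b}-u_au_b .
\end{equation}
For $f\in H_2$, define $v_f$ and $\partial_f$ in the same way from $p_2$.

Choose an orthonormal basis of $H_1$ in which $\Exp u_au_b=\sigma_a1\{a=b\}$, and likewise for $H_2$. Since $\Sigma\succ0$ and $T\succ0$, all $\sigma_a$ and $\sigma_f$ lie in $(0,1)$, and $T_1^{-1}=\sum_a\tilde a\tilde a^\top/(1-\sigma_a)$. The equation $e(q)=0$ says that, for every centered affine function $\ell$,
\begin{equation}\label{eq:stein}
\Exp[\ell q]=\sum_a\frac{\Exp[\ell u_a]}{1-\sigma_a}\Exp[\partial_aq]+\sum_f\frac{\Exp[\ell v_f]}{1-\sigma_f}\Exp[\partial_fq].
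\end{equation}

\medskip
\emph{Step 1: each sample has a Dirichlet covariance.} For basis elements $a,b,c$, not necessarily distinct, take $\ell=u_a$ and $q=u_bu_c$. By \eqref{eq:deriv}, $\Exp\,\partial_aq=(\sigma_b+\sigma_c)\tau_{abc}-2\Exp[u_au_bu_c]$. Thus \eqref{eq:stein} gives
\begin{equation}\label{eq:third}
\Exp[u_au_bu_c]=\frac{\sigma_a(\sigma_b+\sigma_c)}{1+\sigma_a}\,\tau_{abc}.
\end{equation}
Suppose that $\tau_{abc}\ne0$. The left side is symmetric in $a,b,c$, so
$$(\sigma_a-\sigma_b)(\sigma_c-\sigma_a\sigma_b)=0,\qquad(\sigma_a-\sigma_c)(\sigma_b-\sigma_a\sigma_c)=0 .$$
Label the three elements so that $\sigma_c$ is largest. Then $\sigma_c>\sigma_a\sigma_b$, and the first equation gives $\sigma_a=\sigma_b$. It follows that $\sigma_b>\sigma_a\sigma_c$, and the second gives $\sigma_a=\sigma_c$.

Suppose that the $\sigma_a$ are not all equal. Let $H'$ be spanned by the basis elements with one given value and $H''$ by the others. For $a\in H'$ and $b\in H''$, the product $ab$ is orthogonal to the constants and, by the preceding paragraph, to $H_1$. Hence $ab=0$ pointwise. The nonzero spaces $H'$ and $H''$ are therefore supported on disjoint sets of taxa, and each consists of centered functions. Their dimensions add to at most $d-2$, a contradiction. So all $\sigma_a$ equal one number $\sigma_1$, that is, $\Sigma_1=\sigma_1D(\pi_1)$. Likewise $\Sigma_2=\sigma_2D(\pi_2)$.

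\medskip
\emph{Step 2: the cross-covariance.} Define $\Gamma:H_1\to H_2$ by $\ip{\Gamma a}f=\Exp[u_av_f]$, and let $\Gamma^*$ be its adjoint. If $q$ depends only on $p_1$, then \eqref{eq:stein} gives $\Exp[v_fq]=\sigma_1^{-1}\Exp[u_{\Gamma^*f}\,q]$. Together with \eqref{eq:third} and \eqref{eq:deriv}, this yields
$$\Exp[u_au_bv_f]=\frac{2\sigma_1}{1+\sigma_1}\ip{\Gamma(a\circ b)}f,\qquad
\Exp[v_f\,\partial_au_b]=\frac{1-\sigma_1}{1+\sigma_1}\ip{\Gamma(a\circ b)}f .$$
Exchanging the samples gives, for $f,g\in H_2$,
$$\Exp[u_b\,\partial_gv_f]=\frac{1-\sigma_2}{1+\sigma_2}\ip{g\circ\Gamma b}f .$$
For $\ell=u_a$ and $q=u_bv_f$, equation \eqref{eq:stein} reads
$$\Exp[u_au_bv_f]=\frac{\sigma_1}{1-\sigma_1}\Exp[v_f\,\partial_au_b]+\frac1{1-\sigma_2}\Exp[u_b\,\partial_{\Gamma a}v_f].$$
Substitution gives the first of the following identities, and the second follows by symmetry:
$$\Gamma(a\circ b)=\frac{1+\sigma_1}{\sigma_1(1+\sigma_2)}\,\Gamma a\circ\Gamma b,\qquad
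\Gamma^*(f\circ g)=\frac{1+\sigma_2}{\sigma_2(1+\sigma_1)}\,\Gamma^*f\circ\Gamma^*g .$$
Hence $\Lambda=\Gamma^*\Gamma/(\sigma_1\sigma_2)$ satisfies $\Lambda(a\circ b)=\Lambda a\circ\Lambda b$. Its eigenvalues are the squared canonical correlations of $P_1$ and $P_2$, which lie in $[0,1)$ because $\Sigma\succ0$. In an orthonormal eigenbasis,
$$\lambda_c\tau_{abc}=\lambda_a\lambda_b\tau_{abc}.$$
Suppose that $\Gamma\ne0$, and let $c$ have the largest eigenvalue. Then $\lambda_a\lambda_b\le\lambda_c^2<\lambda_c$, so $\tau_{abc}=0$ for all $a,b$. Thus $ac$ is constant for every $a\in H_1$. Taking $a=c$ gives $c^2=1$, and then every $a$ is a multiple of $c$. Therefore $d=2$ and $\pi_1=(1/2,1/2)$. By symmetry $\pi_2=(1/2,1/2)$. This proves the lemma when $k=2$.

\medskip
\emph{Step 3: the remaining case.} Here $k=3$. Put $u=p_{11}-p_{12}$ and $v=p_{21}-p_{22}$. The two derivations send $u$ to $1-u^2$ and $v$ to $1-v^2$, respectively. Write $m_{ij}=\Exp[u^iv^j]$ and suppose that $\gamma=m_{11}\ne0$. Taking $q=u^3$ and $\ell=u,v$ in \eqref{eq:stein} gives
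$$m_{40}=\frac{3\sigma_1^2}{1+2\sigma_1},\qquad m_{31}=\frac{3\gamma\sigma_1}{1+2\sigma_1}.$$
Taking $q=u^2v$ gives $m_{31}=\sigma_1A+\gamma B$ and $m_{22}=\gamma A+\sigma_2B$, where
$$A=\frac{2(\gamma-m_{31})}{1-\sigma_1}=\frac{2\gamma}{1+2\sigma_1},\qquad B=\frac{\sigma_1-m_{22}}{1-\sigma_2}.$$
The first equation gives $B=\sigma_1/(1+2\sigma_1)$. The second, with the definition of $B$, gives $\sigma_1-B=\gamma A$. Hence $\gamma^2=\sigma_1^2$, and by symmetry $\gamma^2=\sigma_2^2$. Then $\gamma^2=\sigma_1\sigma_2$, which contradicts $\Sigma\succ0$. This proves Lemma \ref{lem:rigid}.

\medskip
\emph{Proof of part (a).} Let $P_1,P_2$ be independent Dirichlet vectors with means $\pi_t$ and total concentrations $\omega_t=(1-\sigma_t)/\sigma_t$. In the coordinates $\theta_t$, the log density has gradient $-\omega_t(p_t-\pi_t)$ and the density decays exponentially. Integration by parts gives
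$$\Exp[D(P_t)\nabla_tq]=\omega_t\Exp[(P_t-\pi_t)q].$$
Since $\Sigma_tT_t^{-1}=\omega_t^{-1}I_r$, we have $e(q)=0$ for every polynomial $q$. Any competitor in \eqref{eq:Vk} differs from the best linear one by polynomials $z_N\in\cP_N$ with $\sum_Nw_Nz_N=0$. By Lemma \ref{lem:cov},
$$\sum_Nw_N\Cov(s_N,U_Nz_N)=h\Big(\sum_Nw_Nz_N\Big)=0 .$$
Hence $\Veff=\Vlin$. The last assertion follows from Theorem \ref{th:test}(b).

\medskip
\emph{Proof of part (b).} With $(\pi,\Sigma)$ fixed, the coordinates of the vectors $e(p^\beta)$, $|\beta|\le k$, are finitely many affine functions of the moments of orders $3,\dots,k+1$. By Lemma \ref{lem:rigid} they have no common zero, even when these moments range over all real numbers. Some linear combination of them is therefore identically one. In other words, there is a vector $\mathbf q=(q_1,\dots,q_{2r})^\top$ of polynomials of degree at most $k$ such that
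\begin{equation}\label{eq:one}
\sum_{j=1}^{2r}e(q_j)_j=1\qquad\mbox{for every }G\in\cG(\pi,\Sigma).
\end{equation}

Fix $N^0\in\cN_3$. By \eqref{eq:sep}, the map $x\mapsto\big(C\bar W^{-1}(W_N-W_{N^0})x\big)_{N\in\cN_3}$ has a left inverse. So there are $2r\times r$ matrices $B_N$, $N\in\cN_3$, with
$$\sum_NB_N=0,\qquad\sum_NB_NC\bar W^{-1}W_N=I_{2r}.$$
Put $Z_N=w_N^{-1}B_N^\top U_N\mathbf q$ for $N\in\cN_3$, and $Z_N=0$ otherwise. Then $\sum_Nw_N\Exp Z_N=0$ under every latent law. Let $\mathbf H$ and $\mathbf E$ be the matrices with columns $h(q_j)$ and $e(q_j)$. For every $G\in\cG(\pi,\Sigma)$, Lemma \ref{lem:cov} and \eqref{eq:one} give
$$\sum_Nw_N\tr\Cov(C\bar W^{-1}s_N,Z_N)=\sum_{N\in\cN_3}\tr\big\{B_NC\bar W^{-1}(\mathbf H+W_N\mathbf E)\big\}=\tr\mathbf E=1 .$$
Let $c^{-1}=\sum_Nw_N\max\|Z_N\|^2$, where the maximum is over the finitely many count vectors at depth $N$. This number is finite, and it is positive by the last display. Define
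$$\tilde\delta=\hat\delta_{\rm lin}-\frac cn\sum_{i=1}^nZ_{N_i}(X_i).$$
This estimator is unbiased, and $n\Exp_G\|\tilde\delta-\delta\|^2\le\tr\Vlin-2c+c$. Each of its coordinates is a competitor in \eqref{eq:Vk}, which gives the bound on $\tr V_k$.

\bigskip
\noindent\textbf{Proof of Remark \ref{rem:balanced}}

Let $\omega=\sum_j\nu_j$. The factor $\varphi$ in \eqref{eq:tilt} is constant along $(\theta_1+x,\theta_2-x)$. Integration by parts in $x$ gives $C\,\Exp\,\partial q=\omega\,\Exp[(P_1-P_2)q]$, and $q=1$ shows that $\delta=0$. At depth $N=(m,m)$, Lemma \ref{lem:cov} then gives
$$\Cov\Big(\frac{X_1-X_2}{m+\omega},\,U_Nq\Big)=\Exp[(P_1-P_2)q],$$
which does not depend on $m$. As in Theorem \ref{th:uniform}(a), the unbiased multiple of $\sum_i(X_{i1}-X_{i2})/(N_{i1}+\omega)$ attains $\Veff$, and it is linear.

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:types}}

By Hermite interpolation, for each $a\in\R^r$ there is a polynomial $f$ with $f(x)=0$ and $\nabla f(x)=a$ for all $x\in F$. It can be chosen linear in $a$, with degree at most some $k$ depending only on $F$. With $A_t=N_t/\bar N_t$, define
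$$f_{N,t}(x)=a^\top x+(A_t-1)f(x),\qquad g_N=f_{N,1}(p_1)-f_{N,2}(p_2).$$
Since $\sum_Nw_NA_t=1$, condition \eqref{eq:unbiased} holds. On $F$ we have $f_{N,t}(x)=a^\top x$ and $\nabla f_{N,t}(x)=A_ta$.

Given $P$, the estimator of $f_{N,t}$ is a U-statistic of order $k$ in $N_t$ independent reads. Its kernel is bounded by a constant times $\|a\|$, because $|A_t-1|\le R$. By the decomposition of \cite{Hoeffding}, its conditional variance is $\sum_{j=1}^k\binom kj^2\binom{N_t}j^{-1}\zeta_j$, where $\zeta_j$ is the variance of the $j$th canonical component of the kernel. The term $j=1$ is the variance of the projection on $X_t$, which by Lemma \ref{lem:cov} equals $A_t^2a^\top D(P_t)a/N_t$. The other terms are $O(\|a\|^2L^{-2})$. Since $\sum_Nw_NA_t^2/N_t=1/\bar N_t$,
$$\sum_Nw_N\Var(U_Ng_N)=a^\top\Veven a+O(\|a\|^2L^{-2}),$$
with a constant depending only on $F$ and $R$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:sharp}}

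(a) Project $U_Ng_N$ on $X_1$ and $X_2$ conditionally on $P$. By Lemma \ref{lem:cov},
$$\Var(U_Ng_N)\ge\Var g_N(P)+\sum_{t=1}^2\frac{\Exp\|y_{N,t}\|^2}{N_t},\qquad y_{N,t}=D(P_t)^{1/2}\nabla_tg_N(P).$$
Under \eqref{eq:unbiased}, convexity gives $\sum_Nw_N\Var g_N(P)\ge a^\top C\Sigma C^\top a$. The Cauchy--Schwarz inequality gives
$$\sum_Nw_N\frac{\|y_{N,t}\|^2}{N_t}\ge\frac{\|\sum_Nw_Ny_{N,t}\|^2}{\bar N_t}=\frac{a^\top D(P_t)a}{\bar N_t}.$$
Hence $\Veven\preceq\Veff$. The unweighted average of the differences of proportions is linear and unbiased, so
$$\Vlin\preceq C\Sigma C^\top+\sum_{t=1}^2T_t\sum_N\frac{w_N}{N_t}\preceq K(R)\Veven .$$
The last step is the Kantorovich inequality $\bar N_t\sum_Nw_N/N_t\le K(R)$.

If $\Sigma_{12}=0$, both $\Vlin$ and $\Veven$ are sums of one term for each sample. Choose coordinates in which $T_t=I_r$ and $\Sigma_t$ is diagonal. For a diagonal entry $s\ge0$, the two terms to be compared are $1/\sum_Nw_N\phi(N_t)$ and $1/\phi(\bar N_t)$, where $\phi(x)=x/(1+sx)$. After rescaling the depths and $s$, we may assume that $N_t\in[1,R]$. Let $\phi_0$ be the affine function that agrees with $\phi$ at $1$ and $R$. By concavity, $\sum_Nw_N\phi(N_t)\ge\phi_0(\bar N_t)$. For $1\le x\le R$, direct calculation gives
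\begin{equation}\label{eq:chord}
1-\frac{\phi_0(x)}{\phi(x)}=\frac{(x-1)(R-x)}x\cdot\frac s{(1+s)(1+sR)}\le\frac{(\sqrt R-1)^2}{(\sqrt R+1)^2}=1-\frac1{K(\sqrt R)} .
\end{equation}
The two factors are maximized at $x=\sqrt R$ and $s=1/\sqrt R$. This proves (a).

\medskip
(b) For $d\ge3$, let $x^{(j)}$ be the composition with mass $1/2$ on each of taxa $j$ and $j+1$, for $j=1,\dots,d-1$. Let $G_0$ make $P_1=P_2$ uniform on these points. In full coordinates $T_1=T_2$ is a positive multiple of the Laplacian of a path, so $T\succ0$ in reduced coordinates. Also $\Sigma_1\ne0$.

The first two moments determine $G_0$. Indeed, any law with these moments satisfies
$$\Exp\|P_1-P_2\|^2=0,\qquad \Exp[P_{1j}P_{1l}]=0\ \ (|j-l|\ge2),\qquad \Exp\Big(\sum_{j=1}^d(-1)^jP_{1j}\Big)^2=0 .$$
So $P_1=P_2$ is supported on two adjacent taxa and gives them equal mass. The $x^{(j)}$ are linearly independent, so the mean determines their probabilities. For $d=2$, let $G_0$ instead make $P_1=P_2$ uniform on two interior points.

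Give fraction $1/2$ to each of $(L,M)$ and $(M,L)$, where $M=\lfloor RL\rfloor$. Choose coordinates in which $T_1=I_r$ and $\Sigma_1$ is diagonal. Let $a$ be a coordinate functional with $a^\top\Sigma_1a=s>0$. The matrices $W_N$ split into $2\times2$ blocks, and the block for $a$ is
$$\diag(N_1,N_2)-\frac s{1+s(L+M)}\,(N_1,N_2)^\top(N_1,N_2).$$
Its average over the design has eigenvector $(1,-1)$, with eigenvalue
$$\frac{L+M+4sLM}{2\{1+s(L+M)\}}.$$
This gives the second expression in \eqref{eq:exact} for $a^\top\Vlin a$. The pooled estimator has $g_N=a^\top(A_1p_1-A_2p_2)$ with $A_1-A_2=\pm2\rho$, which gives the first. Moreover $a^\top\Veven a=4/(L+M)$. The ratio of $a^\top\Vlin a$ to the normalized variance of the estimator in Lemma \ref{lem:types} therefore tends to $K(R)$ as $L\to\infty$. Fix $L$ so that this ratio exceeds $K(R)-\epsilon/2$, and fix that estimator.

Mix $G_0$ with weight $\xi>0$ of the uniform law on the product of simplices, and let $(\pi^\xi,\Sigma^\xi)$ be the resulting moments. The mixture has full support, equal means and $\Sigma^\xi\succ0$. Both $\Vlin$ and the variance of the fixed estimator are weakly continuous in $G$ at $G_0$, which settles $d=2$. For $d\ge3$, take any $\xi_j\to0$ and $G_j\in\cG(\pi^{\xi_j},\Sigma^{\xi_j})$. Every weak limit point has the first two moments of $G_0$, so $G_j\to G_0$ by compactness. For small $\xi$, the ratio therefore exceeds $K(R)-\epsilon$ on all of $\cG(\pi^\xi,\Sigma^\xi)$.

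\medskip
(c) Fix distinct interior compositions $x$ and $y$. Let $P_1,P_2$ be independent, each equal to $y$ with probability $\gamma$ and to $x$ otherwise. The nonzero eigenvalue $s$ of $T_1^{-1}\Sigma_1$ is continuous in $\gamma$ and tends to zero as $\gamma\to0$. For large $L$ and $M=\lfloor RL\rfloor$, choose $\gamma$ so that $s=(LM)^{-1/2}$. Let $a$ be the corresponding eigenvector with $a^\top T_1a=1$. Its norm is bounded uniformly in $\gamma$.

Use the depths $(L,L)$ and $(M,M)$, with fractions chosen so that the mean depth is $\sqrt{LM}$. Equality then holds in the concavity bound and in \eqref{eq:chord}, with $M/L$ in place of $R$. Thus
$$a^\top\Vlin a=K\big(\sqrt{M/L}\big)\,a^\top\Veven a,\qquad a^\top\Veven a\ge2/M .$$
By Lemma \ref{lem:types}, $a^\top\Vlin a/a^\top\Veff a\to K(\sqrt R)$. Finally, fix a large $L$ and mix each marginal with a small uniform component. By continuity, as in (b), the gain is preserved up to $\epsilon$.

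\bigskip
\noindent\textbf{Proof of Theorem \ref{th:tree}}

(a) The totals at a node are independent and identically distributed on a finite set, so their empirical fractions converge. Conditionally on these totals the model of Section \ref{sec:model} holds, and so does the expansion \eqref{eq:expansion}. Its summand at $v_j$ is bounded and has conditional mean zero given the subject's library sizes and counts at all earlier nodes. Summands at different nodes are therefore uncorrelated. By the multivariate central limit theorem, the limits are jointly normal and hence independent.

(b) Every split has positive probability, so the totals at a non-root node take every value in $\{0,\dots,L\}^2$. Their law is invariant under exchanging the samples. Lemma \ref{lem:design}(b) applies with $m=3$ and $m'=4$.

\end{document}
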